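\documentclass[journal, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Finite-Time Capacity: A Short Proof of the Exceed-Shannon Inequality
for Exponential Autocorrelation in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary Gaussian signal with autocorrelation
$Pe^{-\alpha|\tau|}$, observed in white Gaussian noise over a window $[0,T]$.
Zhu, Zhang, Wan, and Dai proved that its mutual information per second
strictly exceeds the value of Shannon's spectral formula when the power $P$ is
below a threshold. In this paper, we give a shorter proof for the same model,
and it needs no threshold. We write each term of the mutual information series
as an integral over a decay rate $s$, and observe that the integrand exceeds
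the corresponding eigenvalue of the kernel $e^{-s|\tau|}$. These eigenvalues
sum to $T$, and the inequality follows. Once the classical eigenvalues are
given, the only estimate is that the arctangent is increasing. The same
comparison bounds the excess information from above, uniformly in $T$.
\end{abstract}

\begin{IEEEkeywords}
Finite-time capacity, Exceed-Shannon, Mercer expansion, exponential
autocorrelation, eigenvalue comparison.
\end{IEEEkeywords}

\section{Introduction}

Shannon's spectral formula \cite{Shannon} gives the information rate
$C_{\rm sh}$ of a stationary Gaussian signal in additive white Gaussian noise
(AWGN) when the observation lasts forever. Over a window of length $T$, the
mutual information per second is a different number $C(T)$, which Zhu, Zhang,
Wan, and Dai \cite{Zhu} call the finite-time capacity.\footnote{We keep the
terminology of \cite{Zhu}. Both ``capacities'' are mutual information rates
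for a fixed input, and we make no claim about coding. The later version
\cite{ZhuISIT} uses the name ``exceed-average''.} Their main result
\cite[Theorem~2]{Zhu} concerns the autocorrelation $Pe^{-\alpha|\tau|}$. It
states that, for fixed $T$, $\alpha$, and noise level, there is a $\delta>0$
such that the Exceed-Shannon inequality $C(T)>C_{\rm sh}$ holds for
$0<P<\delta$.

The proof in \cite{Zhu,ZhuISIT} differentiates in $P$, applies Jensen's
inequality to the normalized eigenvalues, computes the trace of the squared
covariance operator, and solves the resulting inequality for $P$. Its
threshold $\delta$ tends to zero as $T\to\infty$, and \cite[Remark~4]{Zhu}
asks for a proof covering all $P$ and $T$. More general tools also bear on
the question. The Berezin-Lieb inequality \cite{Berezin},
\cite[Proposition~2.1]{Camper} implies $C(T)\geq C_{\rm sh}$. A discrete-time
bound of this kind is derived in \cite{Durisi} from the relation between
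information and estimation error \cite{GSV}. One can also evaluate $C(T)$
exactly, through a Fredholm determinant \cite{Slepian} or through Duncan's
theorem \cite{Duncan} and the Kalman-Bucy filter.

In this paper, we show that the inequality can be read off from the eigenvalue
formula that appears in its statement, by using that formula at more than one
decay rate. For exponential autocorrelation in AWGN, our contributions are the
following:
\begin{itemize}
\item We prove $C(T)>C_{\rm sh}$ for all positive values of the parameters by
one term-by-term comparison. The proof uses no convexity, second moment,
Fourier transform of eigenfunctions, or filtering theory.
\item By shifting the index in the same comparison, we show that the excess
$C(T)-C_{\rm sh}$ is at most an explicit constant divided by $T$.
\end{itemize}

{\it Organization}: Section~II recalls the classical eigenvalues and defines
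the two capacities. Section~III states the results and compares the argument
with earlier ones, and Section~IV concludes. The new proof is Appendix~B.
Appendix~A rederives the classical facts, so that no result of \cite{Zhu} is
assumed, and Appendix~C proves the supplementary bounds.

{\it Notations}: Logarithms are natural; $\omega$ is angular frequency; PSD
stands for power spectral density; $\mathcal{L}^2([0,T])$ is the space of real
square-integrable functions on the window; $\sum_k$ runs over $k\geq1$.

\section{The Finite-Time Capacity Formula}

This section contains only known material. Subsection~II-A gives the spectrum
of the exponential kernel, and Subsection~II-B expresses both capacities
through one function.

\subsection{The Mercer Expansion}

We use Mercer's theorem \cite{Mercer} in the following form. Let $K$ be a
continuous real symmetric kernel on $[0,T]^2$ whose integral operator has no
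negative eigenvalue. Let $\mu_k$ be the nonzero eigenvalues, counted with
multiplicity, with orthonormal eigenfunctions $\phi_k$. Then, uniformly on
$[0,T]^2$,
\begin{equation}
K(t,u)=\sum_k \mu_k\phi_k(t)\phi_k(u).
\label{eq_mercer}
\end{equation}

Fix $T>0$. For a decay rate $s>0$ and an integer $k\geq1$, let $\omega_k(s)$
be the positive root of
\begin{equation}
\omega T+2\arctan(\omega/s)=k\pi.
\label{eq_root}
\end{equation}
It exists and is unique, because the left-hand side is continuous and
increases strictly from $0$ to $\infty$ with $\omega$. The next lemma is a
textbook fact \cite[Ch.~3]{VanTrees}, also used in \cite{Zhu}.

\begin{lemma}[Spectrum of the exponential kernel]\label{lemma_1}
For every $s>0$, the nonzero eigenvalues of the kernel $e^{-s|t-u|}$ on
$\mathcal{L}^2([0,T])$ are simple, and they are
\begin{equation}
\mu_k(s)=\frac{2s}{s^2+\omega_k(s)^2},\qquad k\geq1.
\label{eq_mu}
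\end{equation}
Their sum does not depend on $s$:
\begin{equation}
\sum_k\mu_k(s)=T.
\label{eq_trace}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{The Expressions for the Two Capacities}

Let $X(t)$ be a zero-mean stationary Gaussian signal with autocorrelation and
PSD
\begin{equation}
R_X(\tau)=Pe^{-\alpha|\tau|},\qquad
S_X(\omega)=\frac{2\alpha P}{\alpha^2+\omega^2},
\label{eq_model}
\end{equation}
observed on $[0,T]$ in independent AWGN of PSD $n_0/2$. The Mercer eigenvalues
of $R_X$ are $\lambda_k=P\mu_k(\alpha)=S_X(\omega_k(\alpha))$. Exactly as in
\cite[Theorem~2]{Zhu}, the quantities to be compared are defined by
\begin{align}
C(T)&:=\frac{1}{2T}\sum_k\log\left(1+\frac{\lambda_k}{n_0/2}\right),
\label{eq_CT}\\
C_{\rm sh}&:=\frac{1}{4\pi}\int_{-\infty}^{\infty}
\log\left(1+\frac{S_X(\omega)}{n_0/2}\right)\dd\omega.
\label{eq_Csh}
\end{align}
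Here $I(T):=TC(T)$ is the total mutual information of the independent scalar
channels obtained by projecting onto the eigenfunctions. It is finite by
\eqref{eq_trace} and $\log(1+x)\leq x$.

Write $g(\omega)$ for the integrand in \eqref{eq_Csh}. The $k$th term of the
series in \eqref{eq_CT} is then $g(\omega_k(\alpha))$. With
\begin{equation}
\beta:=\sqrt{\alpha^2+4P\alpha/n_0}>\alpha,
\label{eq_beta}
\end{equation}
we have
\begin{equation}
g(\omega)=\log\frac{\beta^2+\omega^2}{\alpha^2+\omega^2}
=\int_\alpha^\beta\frac{2s}{s^2+\omega^2}\dd s.
\label{eq_g}
\end{equation}

\section{Proof of the Exceed-Shannon Phenomenon at Every Power}

We first state the inequality and its companion bounds, and then discuss how
the proof relates to earlier work.

\subsection{The Inequality in the Exponential Case}

The last integrand in \eqref{eq_g} has the same form as the eigenvalue
\eqref{eq_mu}. At $\omega=\omega_k(\alpha)$, the two differ only in having
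$\omega_k(\alpha)$ in place of $\omega_k(s)$, and \eqref{eq_root} shows that
the former frequency is the smaller. This observation gives the main result.

\begin{theorem}[Exceed-Shannon inequality at every power]\label{th_1}
For the signal \eqref{eq_model} in AWGN of PSD $n_0/2$, and for all positive
$P$, $T$, $\alpha$, and $n_0$,
\begin{equation}
C(T)>C_{\rm sh}=\frac{\beta-\alpha}{2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
{\bf Theorem~\ref{th_1}} contains \cite[Theorem~2]{Zhu}, with any choice of
$\delta$. It also gives the statement for all $P$ and $T$ requested in
\cite[Remark~4]{Zhu}.
\end{remark}

The same ingredients control very long and very short windows.

\begin{theorem}[Long and short windows]\label{th_2}
Under the assumptions of {\bf Theorem~\ref{th_1}},
\begin{gather}
0<I(T)-TC_{\rm sh}<\log(\beta/\alpha),\label{eq_long}\\
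\frac{P}{n_0+2PT}\leq C(T)\leq\frac{P}{n_0}.\label{eq_short}
\end{gather}
Hence $C(T)\to C_{\rm sh}$ as $T\to\infty$, and $C(T)\to P/n_0$ as $T\to0^+$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
Neither limit is new. The first is left for future work in \cite{Zhu}, but it
is a case of a classical formula; see \cite{Liu} for a proof and its history.
The second is \cite[Theorem~3]{Zhu}.
\end{remark}

\subsection{Further Discussions on the Proof}

{\bf Relation to the original proof.} Under the substitution
$s^2=\alpha^2+4p\alpha/n_0$, integrating over $s$ is integrating over the
power $p$, a step already taken in \cite{Zhu}. In our notation, the derivative
inequality \cite[Eq.~(30)]{Zhu} reads
\begin{equation}
\sum_k\frac{2s}{s^2+\omega_k(\alpha)^2}>T.
\label{eq_key}
\end{equation}
There it is obtained for $s$ slightly above $\alpha$, from two moments of the
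spectrum at the single decay rate $\alpha$. Our step is to recognize the
right-hand side as the trace of a {\it different} kernel, the one with decay
rate $s$. Then \eqref{eq_key} holds term by term for every $s>\alpha$, and
Jensen's inequality, the squared operator, and the threshold all drop out.
The monotonicity of $\omega_k(s)$ is itself a case of the classical
monotonicity of eigenvalues in a Robin boundary parameter \cite[Ch.~VI]{CH}.
We have not seen it used for this inequality.

{\bf Relation to the Berezin-Lieb inequality.} Applied to this problem, the
argument of \cite{Berezin,Camper} takes a complete orthonormal eigenbasis and
forms the weights $w_k=|\hat\phi_k|^2/(2\pi)$ from its Fourier transforms. It
establishes three identities: $\int w_k=1$, $\int S_Xw_k=\lambda_k$, and
$\sum_kw_k=T/(2\pi)$. It then applies Jensen's inequality to each weight, and
strictness requires the equality case as well. That route has the advantage of
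covering every integrable PSD without explicit eigenvalues. For the theorem of
\cite{Zhu}, whose statement supplies the eigenvalues, our proof needs only the
single identity \eqref{eq_trace} and a comparison of two fractions.

\section{Conclusions}

For exponential autocorrelation in AWGN, the Exceed-Shannon inequality holds
at every power and on every window. It follows from two facts: the frequencies
$\omega_k(s)$ increase with the decay rate, while the trace of the kernel
stays equal to $T$. The argument is specific to the exponential family of
kernels, and it does not address other autocorrelations or colored noise.

\section*{Appendix A\\Proof of Lemma~\ref{lemma_1}}

Let $(M\phi)(t)=\int_0^Te^{-s|t-u|}\phi(u)\dd u$. For continuous $\phi$,
splitting the integral at $u=t$ and differentiating shows that $v=M\phi$
solves
\begin{gather}
-v''+s^2v=2s\phi,\label{eq_ode}\\
v'(0)=sv(0),\qquad v'(T)=-sv(T).\label{eq_bc}
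\end{gather}
If a nonzero $v$ satisfies \eqref{eq_bc} and $-v''=\kappa v$, then $\kappa>0$,
since integration by parts gives
\begin{equation*}
\kappa\int_0^Tv^2\dd t=\int_0^T(v')^2\dd t+sv(0)^2+sv(T)^2>0.
\end{equation*}
In particular $\kappa=-s^2$ is impossible, so $M\phi$ is the only solution of
\eqref{eq_ode}--\eqref{eq_bc}.

An eigenfunction with eigenvalue $\mu\neq0$ is continuous, because the kernel
is. Therefore $M\phi=\mu\phi$ holds if and only if $\phi$ satisfies
\eqref{eq_bc} and $-\phi''=(2s/\mu-s^2)\phi$. For $\phi\neq0$ this forces
$2s/\mu-s^2=\omega^2$ with $\omega>0$. The condition at $0$ then says that
$\phi$ is a multiple of $\sin(\omega t+\theta)$, where
$\theta=\arctan(\omega/s)$. For this function,
\begin{equation*}
\phi'(T)+s\phi(T)=\sqrt{s^2+\omega^2}\,\sin(\omega T+2\theta),
\end{equation*}
so the condition at $T$ is \eqref{eq_root} for some $k\geq1$. This proves
\eqref{eq_mu} and simplicity.

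These eigenvalues are positive, so \eqref{eq_mercer} applies. Setting $u=t$
gives $1=\sum_k\mu_k(s)\phi_k(t)^2$, and integrating over $[0,T]$ gives
\eqref{eq_trace}.

\section*{Appendix B\\Proof of Theorem~\ref{th_1}}

For $\omega>0$, the left-hand side of \eqref{eq_root} is strictly increasing
in $\omega$ and strictly decreasing in $s$. Hence $\omega_k(s)$ is strictly
increasing in $s$. Using \eqref{eq_g}, then $\omega_k(\alpha)<\omega_k(s)$ for
$s>\alpha$, and then \eqref{eq_trace}, we obtain
\begin{equation}
\begin{aligned}
2T\,C(T)&=\sum_k\int_\alpha^\beta\frac{2s}{s^2+\omega_k(\alpha)^2}\dd s\\
&>\sum_k\int_\alpha^\beta\frac{2s}{s^2+\omega_k(s)^2}\dd s
=(\beta-\alpha)T.
\end{aligned}
\end{equation}
On the other hand, $\int_{-\infty}^{\infty}2s/(s^2+\omega^2)\dd\omega=2\pi$,
so integrating \eqref{eq_g} over $\omega$ gives
$C_{\rm sh}=(\beta-\alpha)/2$. Both changes of order are valid because all
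terms are nonnegative. Thus $C(T)>C_{\rm sh}$.

\section*{Appendix C\\Proof of Theorem~\ref{th_2}}

The lower bound in \eqref{eq_long} is {\bf Theorem~\ref{th_1}}. By
\eqref{eq_root}, $(k-1)\pi<\omega_k(s)T<k\pi$ for every $s>0$. Hence
$\omega_{k+1}(\alpha)>\omega_k(s)$, and \eqref{eq_g} gives
$g(\omega_{k+1}(\alpha))<\int_\alpha^\beta\mu_k(s)\dd s$. The remaining term
satisfies $g(\omega_1(\alpha))<g(0)=2\log(\beta/\alpha)$. Summing and using
\eqref{eq_trace},
\begin{equation*}
2I(T)<2\log(\beta/\alpha)+(\beta-\alpha)T,
\end{equation*}
which is the upper bound in \eqref{eq_long}.

For \eqref{eq_short}, the positive numbers $x_k=2\lambda_k/n_0$ sum to
$x=2PT/n_0$ by \eqref{eq_trace}. Therefore
\begin{equation*}
\frac{x_k}{1+x}\leq\frac{x_k}{1+x_k}\leq\log(1+x_k)\leq x_k.
\end{equation*}
Summing over $k$ and dividing by $2T$ gives \eqref{eq_short}.

\end{document}
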